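# How Much Space Does It Take to Test a Heterogeneous Linear Program?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Drineas, Kannan, and Mahoney showed that the feasibility of a linear program $Px\le b$, $x\in[0,1]^n$, can be tested on a nonuniform sample of $O(\epsilon^{-2})$ variables, if each constraint is allowed a slack of $\epsilon$ times the sum of the column lengths of $P$. Even after negligible constraints are removed, the sample can contain on the order of $\epsilon^{-4}$ numbers. We show that the right exponent for this task is 3. Every randomized algorithm that makes $p$ passes over the data needs $\epsilon^{-3}/\log^{O(p)}(1/\epsilon)$ bits. Conversely, four passes and $O(\epsilon^{-3}\log(1/\epsilon))$ words suffice, for any order of the entries, if the time spent after the last pass is unrestricted. When violations are instead measured in the Euclidean norm, we prove corresponding bounds with exponent 4. The lower bounds use a linear program that decrypts a hidden bit in stages and tolerates small violations of its constraints. The algorithm with exponent 3 combines samples of several different shapes.

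*Keywords:* sampling linear programs; pass-efficient algorithms; space lower bounds; multilevel sampling

## 1. INTRODUCTION

### 1.1. Background

Many sampling algorithms for dense optimization problems rest on the fact that a random subprogram of a linear program inherits its approximate feasibility. Alon, de la Vega, Kannan, and Karpinski [1] proved this for uniform sampling. Drineas, Kannan, and Mahoney [11] extended it to programs with columns of very different lengths, and applied the extension to weighted Max-Cut. The number of vertices that must be sampled for dense Max-Cut has since been determined [4, 15]. Here we ask how far the linear programming result can be improved.

Consider
$$Px\le b,\qquad x\in[0,1]^n,\tag{1}$$
where $P\in\mathbb R^{r\times n}$ has columns $P^{(i)}$, and let $\mathcal N=\sum_i|P^{(i)}|$ be the sum of their Euclidean lengths. Theorem 2 of [11] uses $O(\epsilon^{-2})$ sampled columns to distinguish feasible programs from programs that stay infeasible when every $b_j$ is increased by $\epsilon\mathcal N$. Theorem 3 of [11] has probabilities that are easier to compute, at the price of the larger slack $\epsilon\sqrt n\|P\|_F$.

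Such a sample holds $O(r/\epsilon^2)$ numbers. Rows of $\ell_1$ norm below $\epsilon\mathcal N$ can be replaced by zero at the cost of a further slack $\epsilon\mathcal N$, and by Minkowski's inequality at most $\epsilon^{-2}$ rows remain. The natural benchmark is therefore $\epsilon^{-4}$ numbers.

Later work does not appear to determine whether this benchmark can be improved. Assadi, Karpov, and Zhang [2] prove multi-pass lower bounds for solving two-dimensional programs exactly. Their algorithms, and the approximate ones of Çekirge, Gay, and Woodruff [8], use a number of passes that grows with the number of variables. The closest lower bound we know is due to Li, Wang, and Woodruff [19]: a sketch that estimates $\|P^Tu\|_1$ to relative error $\epsilon$ needs $\tilde\Omega(\epsilon^{-2})$ bits, already when $r$ is logarithmic in $1/\epsilon$. Sparsification of the zonotope $P[0,1]^n$, as in Reis and Rothvoss [22], gives a relative guarantee whose size depends on $r$. For the coordinatewise slack of [11], we know of no earlier lower bound with exponent above 2, and no dimension-free upper bound with exponent below 4.

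### 1.2. Summary of Main Results

For $\xi\in\{\infty,2\}$, define the least violation of (1) by
$$V_\xi(P,b)=\min_{x\in[0,1]^n}\|(Px-b)^+\|_\xi .$$
An *$\epsilon$-tester for $V_\xi$* accepts if $V_\xi=0$ and rejects if $V_\xi>\epsilon\mathcal N$, in each case with probability at least $2/3$. The theorems of [11] are stated for $V_\infty$, although the estimates in their proofs are Euclidean. We show that the two problems have different space requirements.

| | Necessary with $p$ passes (Theorem 2) | Sufficient with four passes (Theorems 3 and 4) |
|---|---|---|
| $V_\infty$ | $\epsilon^{-3}/\log^{O(p)}(1/\epsilon)$ bits | $O(\epsilon^{-3}\log(1/\epsilon))$ words |
| $V_2$ | $\epsilon^{-4}/\log^{O(p)}(1/\epsilon)$ bits | $O(\epsilon^{-4})$ words |

For each fixed $p\ge4$, the bounds agree up to powers of $\log(1/\epsilon)$ and the word length. The lower bounds keep their exponents for $p=o(\log(1/\epsilon)/\log\log(1/\epsilon))$. They apply to arbitrary algorithms, even if the constraints arrive one at a time and the slack is enlarged to $\epsilon\sqrt n\|P\|_F$. The upper bounds hold for the smaller slack $\epsilon\mathcal N$ and any order of the entries. We do not claim polynomial running time for the $V_\infty$ algorithm.

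### 1.3. Summary of Intermediate Results

The first intermediate result, Theorem 1, hides a bit behind $p+1$ random tables, each of which unlocks the key to the next. This form of pointer chasing is modeled on the alternating extraction of Dziembowski and Pietrzak [12]. Our extractor takes parities along a random hypermatching, and its Fourier analysis follows Gavinsky et al. [13] and Verbin and Yu [24].

The second, Lemmas 3 and 4, expresses the decryption as a linear program. It is classical that linear programs can evaluate circuits [10]. We need more: the program must store large tables at a small cost in $\mathcal N$, and must tolerate a small violation of every constraint.

The third, Lemma 6, estimates the dual objective uniformly by the multilevel Monte Carlo method of Heinrich [16] and Giles [14]. The saving reflects the small metric entropy of the convex hull of a decaying sequence of vectors, a phenomenon studied by Ball and Pajor [3].

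### 1.4. Outline of the Paper

Section 2 fixes the model and collects standard tools. Section 3 proves the hiding theorem, and Section 4 derives the lower bounds from it. Section 5 gives the algorithms, and Section 6 lists what remains open.

## 2. REVIEW OF RELEVANT BACKGROUND

### 2.1. Review of the Model and of Duality

The nonzero entries of $P$ and $b$ are listed once each, with their indices, and a pass reads this list in order. Lower bounds count bits of memory, and we assume that every algorithm has at least one. Upper bounds count words, each holding an index or a number; precision is discussed in Section 5.2.

We write $|x|$ for Euclidean length, $t^+=\max(t,0)$, $t^-=\max(-t,0)$, and $\psi(t)=\min(t,0)$. Logarithms are to base 2. Distances between distributions are in total variation. If $\xi'$ is the exponent dual to $\xi$, the minimax theorem gives
$$V_\xi(P,b)=\max_{u\ge0,\ \|u\|_{\xi'}\le1}\Big(\sum_i\psi(u\cdot P^{(i)})-u\cdot b\Big).\tag{2}$$

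### 2.2. Review of Probabilistic Tools

For a real function $g$ on a Boolean cube and $0\le\rho\le1$, hypercontractivity [21, Chapter 9] states that
$$\sum_U\rho^{|U|}\hat g(U)^2\le\|g\|_{1+\rho}^2.\tag{3}$$

Let $\sigma_1,\sigma_2,\ldots$ be independent random signs. We use symmetrization and the following facts.

* **Contraction** [17, Theorem 4.12]. If each $\phi_a$ is 1-Lipschitz and $\phi_a(0)=0$, then $\mathbf E\sup_t|\sum_a\sigma_a\phi_a(t_a)|\le2\mathbf E\sup_t|\sum_a\sigma_at_a|$, over any bounded set of vectors $t$.
* **Concentration** [7, Theorem 6.10]. A convex $A$-Lipschitz function of the signs exceeds its mean by $t$ with probability at most $e^{-t^2/8A^2}$.
* **Maxima of sums.** Suppose each of $X_1,\ldots,X_t$ has mean at most $\mu$ and is a sum of independent variables in $[0,B]$. Then $\mathbf E\max_jX_j\le2\mu+B\ln t$, because $\mathbf Ee^{X_j/B}\le e^{2\mu/B}$.

### 2.3. Review of Frequent Items

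The weighted Misra–Gries algorithm [20] with $k$ counters adds each arriving weight to the counter of its item. If $k+1$ counters are then positive, it subtracts their minimum from all of them. The following is a form of the residual guarantee of [6].

**Lemma 1.** *Let $y_i\ge0$ be the total weight of item $i$, and let $\theta>0$. If $\sum_i\min(y_i,\theta)\le k\theta$, then the final counters satisfy $y_i-\theta<\tilde y_i\le y_i$.*

*Proof.* Let $\Delta$ be the sum of the subtracted minima. Item $i$ loses at most $\min(y_i,\Delta)$, and the total loss is $(k+1)\Delta$. If $\Delta\ge\theta$, then $k+1\le\sum_i\min(y_i/\theta,1)\le k$, which is impossible. ∎

## 3. HIDING A BIT FROM A MULTI-PASS ALGORITHM

A *table of width $d$* is a list $T$ of $R$ binary arrays $T[j]$, each of size $L\times d$. A *seed* $z=(j,\pi_1,\ldots,\pi_L)$ consists of an address $j$ and $L$ permutations of $\{1,\ldots,d\}$. Define
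$$\operatorname{Ext}(T,z)_i=\bigoplus_{k=1}^LT[j](k,\pi_k(i)),\qquad 1\le i\le d/8.$$

**Lemma 2.** *Let $d\le2^L$ be a multiple of 8. Let $T$ be uniform, let $W$ be jointly distributed with $T$ and take at most $2^B$ values, and let $z$ be uniform and independent of $(T,W)$. Then $(W,z,\operatorname{Ext}(T,z))$ is within distance*
$$\frac{16(B/R+1)}{Ld}+2^{-L/2}$$
*of $(W,z,\mathcal U)$, where $\mathcal U$ is an independent uniform string.*

*Proof.* Condition on $W$ and $j$. Let $f$ be the density of $T[j]$ relative to the uniform distribution, and put $\Delta=\mathbf E[f\log f]$. By subadditivity of entropy, the average of $\Delta$ over $(W,j)$ is at most $B/R$.

Let $D=Ld/16$ and $g=f\mathbf 1[f\le2^D]$. Since $t\log t\ge-1$, the discarded mass $\mu=1-\mathbf Eg$ is at most $(\Delta+1)/D$. Since $\mathbf Eg^{1+\rho}\le2^{\rho D}$, inequality (3) with $\rho=8w/d$ gives
$$\sum_{|U|=wL}\hat g(U)^2\le\rho^{-wL}2^{2\rho D}=\Big(\frac d{4w}\Big)^{wL},\qquad1\le w\le d/8.$$

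Let $g_\pi$ be the density of the image of the measure $g$ under the extractor. Its Fourier coefficient at a set $I$ of output positions is $\hat g(U)$, where $U=\{(k,\pi_k(i)):k\le L,\ i\in I\}$. If $|I|=w$, any given $U$ arises with probability at most $\binom dw^{-L}$. There are at most $\binom dw$ such sets $I$, and $d\le2^L$ implies
$$\binom dw^{1-L}\le(w/d)^{w(L-1)}\le(2w/d)^{wL}.$$
Therefore
$$\mathbf E_\pi\|g_\pi-\mathbf Eg\|_2^2\le\sum_{w\ge1}2^{-wL}\le2^{1-L}.$$
The conditional distance of the extractor output from uniform is at most $\mu+\frac12\|g_\pi-\mathbf Eg\|_2$. Averaging over $\pi$, $j$, and $W$ proves the lemma. ∎

We now chain several tables. Fix an integer $L\ge4$, let $K=p+1$, and let $R\le2^L$ be a power of two. Let $\Lambda$ be the power of two in $[16L^2,32L^2)$. For a power of two $d$ with $\Lambda^K\le d\le2^L$, put
$$d_s=d/\Lambda^{s-1},\qquad1\le s\le K+1.$$
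For $s\le K$, choose a table $T_s$ of width $d_s$ and a seed $z_s$ with address $j_s$, all uniformly and independently. Addresses are identified with strings of $\log R$ bits.

A Beneš network [5] realizes any permutation of $2^t$ wires by $2t-1$ layers of $2^{t-1}$ two-way switches. Fix one switch setting for each permutation. Given a bit $\beta$, let $\kappa_{K+1}$ consist of $d_{K+1}$ copies of $\beta$. For $s=K,\ldots,1$, let the *key* $\kappa_s$ be the concatenation of:

1. the bits of $j_s$, each repeated $d_s$ times;
2. the switch settings of the $L$ permutations in $z_s$;
3. the string $c_s=\kappa_{s+1}\oplus\operatorname{Ext}(T_s,z_s)$, with the extractor output truncated to the length of $\kappa_{s+1}$.

By downward induction, $\kappa_s$ has length at most $Ld_s+L^2d_s+d_s/8\le2L^2d_s$. For $s\ge2$ this is at most $d_{s-1}/8$, so the extractor outputs are long enough.

**Theorem 1.** *Suppose a deterministic algorithm makes $p$ passes over the blocks $T_K,\ldots,T_1,\kappa_1$, in this order, and retains $S$ bits between blocks. The distributions of its final state for $\beta=0$ and $\beta=1$ are within distance $2p\eta$, where*
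$$\eta=\frac{16(K^2S/R+1)}{Ld_K}+2^{-L/2}.$$

*Proof.* Let $W_s$ list the states at the ends of all blocks read before the algorithm begins $T_s$ in pass $s$. Thus $W_K$ covers the entire computation. Each list has at most $p(K+1)S\le K^2S$ bits.

Fix $T_{s+1},\ldots,T_K$ and an arbitrary string $\kappa_{s+1}$ of the correct length. Choose the tables and seeds with indices at most $s$ at random, and form $\kappa_s,\ldots,\kappa_1$ as above. We claim that $W_s$ is within distance $(s-1)\eta$ of a distribution $\mathcal D_s(T_{s+1},\ldots,T_K)$ that does not depend on $\kappa_{s+1}$. The case $s=K$ proves the theorem.

For $s=1$, the list is determined by the fixed tables. Let $s\ge2$. Conditioning on $(T_s,z_s)$ fixes $\kappa_s$. By induction, $(T_s,z_s,W_{s-1})$ is therefore within distance $(s-2)\eta$ of $(T_s,z_s,W')$, where $W'$ is drawn from $\mathcal D_{s-1}(T_s,\ldots,T_K)$. The seed $z_s$ is independent of $(T_s,W')$. By Lemma 2,
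$$(W_{s-1},z_s,c_s)\ \text{ is within distance }(s-1)\eta\text{ of }\ (W',z_s,\mathcal U).\tag{4}$$
The distribution on the right does not depend on $\kappa_{s+1}$.

It remains to pass from $W_{s-1}$ to $W_s$. Let $Y$ consist of the tables and seeds with indices below $s$. It is independent of $(T_s,\kappa_s)$, and every block other than $T_s$ is determined by $(Y,\kappa_s)$. For a fixed list $w$, the event $W_{s-1}=w$ says that each block causes the transitions recorded in $w$. It is thus the intersection of a condition on $T_s$ and a condition on $(Y,\kappa_s)$. Given $(W_{s-1},\kappa_s)$, the variable $Y$ is consequently uniform among the values satisfying the second condition.

The algorithm does not read $T_s$ between the end of $W_{s-1}$ and the end of $W_s$. So we can generate $W_s$ from $(W_{s-1},\kappa_s)$ by drawing such a $Y$ and continuing the computation. (If no such $Y$ exists, output a fixed list.) This random map does not involve $\kappa_{s+1}$, and $\kappa_s$ is a function of $(z_s,c_s)$. Applying the map to both sides of (4) proves the claim. ∎

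## 4. A LOWER BOUND FOR TESTING FEASIBILITY

### 4.1. The Construction

Let $M$ be a power of two. Use the tables of Section 3 with
$$R=M^2,\qquad d=\begin{cases}M&\text{if }\xi=\infty,\\M^2&\text{if }\xi=2.\end{cases}$$
Then $Rd=M^\gamma$, where $\gamma=3$ for $\xi=\infty$ and $\gamma=4$ for $\xi=2$.

The program has a *key variable* for each bit of each $\kappa_s$, an *array variable* for each bit of each $T_s[j_s]$, and a variable for each internal wire of the circuits below. Every variable lies in $[0,1]$ and has an intended Boolean value.

**Gates.** A selector has a control $g$, inputs $u,v$, and an output $y$, which should equal $u$ if $g=0$ and $v$ if $g=1$. We represent it by four inequalities:
$$\pm(y-u)\le g,\qquad\pm(y-v)\le1-g.\tag{5}$$
A switch is a pair of selectors with a common control. Taking $v=1-u$ gives a gate for $y=u\oplus g$.

At level $s$, feed the $L$ rows of array variables through $L$ Beneš networks, controlled by the switch variables of $\kappa_s$. For each position $i$ of $\kappa_{s+1}$, use a chain of $L$ exclusive-or gates to combine the variable for bit $i$ of $c_s$ with the $i$th outputs of the networks. The last output of this chain is the $i$th key variable of level $s+1$.

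**Boundary conditions.** Set each key variable of level 1 equal to its bit of $\kappa_1$, using two inequalities. Require each key variable of level $K+1$ to be at most 0. These constraints and the gate constraints are called *sparse*. They depend only on $\kappa_1$.

**Table constraints.** At level $s$, write $x_{k,i}$ for the array variables and $x'_{a,i}$ for the variable holding the $i$th copy of the $a$th address bit. For every address $j$, with bits $j(a)$, impose
$$\frac dM\left(\frac1{Ld_s}\sum_{k,i}\big|x_{k,i}-T_s[j](k,i)\big|-\frac1{d_s}\sum_{a,i}\big|x'_{a,i}-j(a)\big|\right)\le0.\tag{6}$$
This is a linear inequality, since $|x-0|=x$ and $|x-1|=1-x$ on $[0,1]$. It depends only on $T_s$.

The stream lists the table constraints of levels $K,\ldots,1$, followed by the sparse constraints.

### 4.2. The Main Theorem

**Theorem 2.** *There is an absolute constant $C$ such that, for all $0<\epsilon\le1/4$ and $p\ge1$, every $p$-pass $\epsilon$-tester for $V_\xi$ uses at least*
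$$\epsilon^{-\gamma}\big/\log^{Cp}(1/\epsilon)$$
*bits, where $\gamma=3$ for $\xi=\infty$ and $\gamma=4$ for $\xi=2$. This holds even if $r,n\le\epsilon^{-2}$, the entries are rationals of $O(\log(1/\epsilon))$ bits, the constraints arrive one at a time, and rejection is required only when $V_\xi>\epsilon\sqrt n\|P\|_F$.*

### 4.3. Intuition behind the Proof of Theorem 2

Take $\xi=\infty$ and ignore logarithms. The circuits have about $d$ variables, each in a bounded number of sparse constraints, so they contribute about $d$ to $\mathcal N$. A table gives $R$ constraints with coefficients of size about $1/d$ on about $d$ variables. Because column lengths are Euclidean, it contributes only about $\sqrt R$. We can therefore store $R=d^2$ arrays, or about $d^3$ bits, while keeping $\mathcal N\approx d\approx1/\epsilon$.

The difficulty is that a single inequality can force the array variables to be correct only on average. The decryption must be stable under such errors. For this reason the address bits are repeated, the data move only through permutation networks, and each new key bit is a short parity.

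### 4.4. Proof of Theorem 2

Level $s\le K$ has at most $5L^2d_s$ variables. Hence the program has $n_0\le6L^2d$ variables and at most $5n_0\le30L^2d$ sparse constraints.

**Lemma 3.** *We have $\mathcal N\le25KL^2d$. Moreover, the columns can be split, in a way independent of the tables and keys, so that $V_\xi$ is unchanged, $n\le2n_0$, and $\sqrt n\|P\|_F\le\sqrt2\,\mathcal N$.*

*Proof.* A variable occurs in at most 12 sparse constraints, with coefficients $\pm1$. These contribute at most $4n_0$ to $\mathcal N$. The constraints (6) of one level contribute at most $(d/M)\sqrt R\,(1+\log R)\le(L+1)d$. This proves the first assertion.

Replace each column $P^{(i)}$ by $t_i=\lceil n_0|P^{(i)}|/\mathcal N\rceil$ copies of $P^{(i)}/t_i$. This preserves the image of the unit cube. There are at most $2n_0$ new columns, each of length at most $\mathcal N/n_0$, so the new matrix has $\|P\|_F^2\le\mathcal N^2/n_0$. The tables and keys affect only $b$ and the signs of the coefficients, so they do not affect $t_i$. ∎

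**Lemma 4.** *If $\beta=0$, the program is feasible. If $\beta=1$, then*
$$V_\xi\ge\frac{d_{K+1}}{62L^2(L+3)^KM}.$$

*Proof.* The intended values satisfy all gates and the conditions at level 1. In (6), both terms vanish when $j=j_s$. For any other $j$, the first term in parentheses is at most 1 and the second is at least 1. If $\beta=0$, the conditions at level $K+1$ hold as well.

Now let $\beta=1$ and let $x$ be any point of the cube, before splitting. Put $\delta=\|(Px-b)^+\|_\xi$, and let $G$ be the sum of the violations of the sparse constraints. Then $G\le30L^2M\delta$. This follows by counting when $\xi=\infty$, and by Cauchy–Schwarz when $\xi=2$.

Let $e(y)$ be the distance of a variable $y$ from its intended value. Let $E_s$ be the sum of these errors over the key variables of level $s$. The boundary conditions give $E_1\le G$. The constraint (6) with $j=j_s$ is violated by at most $\delta$, so the array variables of level $s$ have total error at most $LE_s+LM\delta$.

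If the intended value of the control in (5) is 0, then $g=e(g)$, and therefore
$$e(y)\le e(u)+e(g)+(\text{total violation of the gate}).$$
If it is 1, the same holds with $v$ in place of $u$. Sum these inequalities along the exclusive-or chains and along the paths selected by the intended switch settings. The paths are disjoint, so each gate and each array variable is counted at most once. Each switch variable is counted at most twice, and each variable of $c_s$ once. Thus
$$E_{s+1}\le(LE_s+LM\delta)+2E_s+G\le(L+2)E_s+31L^2M\delta.$$
It follows that $E_{K+1}\le31L^2(L+3)^KM\delta$.

The $d_{K+1}$ last key variables have intended value 1, while their actual values sum to at most $G$. Hence $d_{K+1}\le E_{K+1}+G$, and the lemma follows. ∎

To finish, set $L=2\lceil\log(1/\epsilon)\rceil$. If $\epsilon^{-1}<L^{21K}$, the asserted bound is below one for a suitable $C$. Otherwise, let $M$ be the largest power of two not exceeding $\epsilon^{-1}L^{-14K}$. Then $M\ge L^{6K}$. Since $\Lambda\le L^5$, all requirements of Section 3 hold, as do the stated bounds on $r$, $n$, and the entries.

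For $\beta=1$, Lemmas 3 and 4 give
$$\frac{V_\xi}{\sqrt n\|P\|_F}\ge\frac{d/(L^{7K+5}M)}{L^{K+5}d}\ge\frac1{L^{13K}M}>\epsilon.$$
The acceptance probabilities of a tester for $\beta=0$ and $\beta=1$ therefore differ by at least $1/3$. Fix its random choices so that this remains true. Theorem 1 gives $\eta\ge1/(6p)$.

Our parameters satisfy $16/(Ld_K)\le1/(24p)$ and $2^{-L/2}\le1/(24p)$. Consequently
$$S\ge\frac{RLd_K}{192K^3}\ge\frac{M^\gamma}{192K^3\Lambda^K}\ge\epsilon^{-\gamma}L^{-O(K)}.$$
Since $K\le2p$ and $L\le\log^3(1/\epsilon)$, this proves Theorem 2. ∎

## 5. ALGORITHMS THAT ATTAIN THE EXPONENTS

### 5.1. The Algorithm

The case $P=0$ is immediate, so assume $P\ne0$ and ignore zero columns. Write $\nu_i=|P^{(i)}|$. We aim for error $O(\epsilon)\mathcal N$, and may assume that $\epsilon=2^{-H}$ for an integer $H\ge6$. For $0\le\ell\le H$, define
$$m_\ell=H(H-\ell+1)^4\,2^{2H-\ell},\qquad D_\ell(u,v)=\psi\Big(\sum_{j\le4^\ell}u_jv_j\Big)-\psi\Big(\sum_{j\le4^{\ell-1}}u_jv_j\Big).$$
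The second sum is empty when $\ell=0$. For vectors with $4^H$ coordinates, $\sum_\ell D_\ell(u,v)=\psi(u\cdot v)$.

> **MULTILEVELLP Algorithm**
>
> **Input:** $P$, $b$, and $\epsilon$. **Output:** an estimate $Z$ of $V_\infty(P,b)$.
>
> * **Pass 1.** Let $q=\epsilon^{-2}$, and let $h_1,\ldots,h_n$ be pairwise independent and uniform in $(0,1)$. Run Misra–Gries on the columns with $800q$ counters, giving entry $P_{ji}$ weight $P_{ji}^2/h_i^2$.
> * **Pass 2.** Compute $\nu_i$ for the retained columns. For a threshold $\tau$, let $Q$ be the set of retained columns with $\nu_i\ge\tau h_i$, and let $\mathcal N'=\sum_{i\in Q}\max(\nu_i,\tau)$. Use the largest $\tau\in\{2^t:t\in\mathbb Z\}$ with $\mathcal N'\ge q\tau$, and fail if there is none. Let $P'$, which is not stored, have columns $P^{(i)}/\min(1,\nu_i/\tau)$ for $i\in Q$. Put $\omega_i=|P'^{(i)}|/\mathcal N'$.
> * **Pass 3.** Run Misra–Gries on the rows with $\epsilon^{-2}$ counters, giving entry $P_{ji}$ with $i\in Q$ weight $\omega_iP_{ji}^2/\nu_i^2$. Number the retained rows by decreasing counter. Pad them with constraints $0\le0$ to form $J=\{1,\ldots,4^H\}$.
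> * **Pass 4.** For each $\ell$, draw $m_\ell$ indices independently from $\omega$. If the $a$th index is $i$, store $v^{\ell,a}_j=P_{ji}/\nu_i$ for $j\le4^\ell$ only, replacing it by zero if its magnitude exceeds $1/(\epsilon j)$. Also store $b_J$ and $\max_{j\notin J}b_j^-$.
> * **Return** the larger of $\max_{j\notin J}b_j^-$ and
> $$\max_{u\ge0,\ \|u\|_1\le1}\Big(\mathcal N'\sum_{\ell=0}^H\frac1{m_\ell}\sum_{a=1}^{m_\ell}D_\ell(u,v^{\ell,a})-u\cdot b_J\Big).$$

The first two passes adapt the method of Cohen, Pagh, and Woodruff [9] for sampling by a power of the frequency. They allow sampling by column length without storing all $n$ lengths.

### 5.2. Analysis of the Implementation

We may take $h_i$ to be the fractional part of $\alpha+i\alpha'$ for independent uniform $\alpha,\alpha'$. The first three passes then use $O(\epsilon^{-2})$ words. The fourth uses
$$O\Big(\sum_\ell4^\ell m_\ell\Big)=O\Big(H4^H\sum_\ell2^\ell(H-\ell+1)^4\Big)=O(\epsilon^{-3}\log(1/\epsilon))$$
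words. The last step maximizes a piecewise linear function, which can be done by exhaustive search.

As in [11], the analysis uses exact arithmetic. If the entries are rationals of $O(\log(rn/\epsilon))$ bits, all nonzero lengths and sampling probabilities are polynomially bounded above and below in $rn/\epsilon$. The $h_i$ can then be drawn from a grid of polynomial prime size, and all stored numbers rounded to inverse polynomial precision. The final search can also be made on a grid. For such inputs, words of $O(\log(rn/\epsilon))$ bits suffice.

### 5.3. The Upper Bounds

**Theorem 3.** *For $0<\epsilon\le1/4$ and any order of the entries, four passes and $O(\epsilon^{-3}\log(1/\epsilon))$ words suffice to compute $Z$ such that $|Z-V_\infty(P,b)|\le\epsilon\mathcal N$ with probability at least $3/4$. The same resources suffice for an $\epsilon$-tester for $V_\infty$.*

**Theorem 4.** *For $0<\epsilon\le1/4$ and any order of the entries, there is an $\epsilon$-tester for $V_2$ that uses four passes and $O(\epsilon^{-4})$ words.*

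### 5.4. Intuition behind the Proof of Theorem 3

The heaviest rows need about $\epsilon^{-2}$ sampled columns, but there are few such rows. The lightest rows are numerous, but they change the dual objective (2) only slightly. We estimate that change from a separate, smaller sample. It cannot be arbitrarily small, because the change also depends on the dual weights of the heavier rows. Up to logarithms, the first level reads one row in $\epsilon^{-2}$ columns, and the last reads $\epsilon^{-2}$ rows in $\epsilon^{-1}$ columns. The latter is also the shape of the tables in Section 4.

### 5.5. Proof of Theorem 3

We first verify that Passes 1 and 2 give a guarantee like that of [11, Theorem 2].

**Lemma 5.** *Fix $b$ and $\xi\in\{\infty,2\}$, and run the first two passes with any integer $q\ge4000$. With probability at least $0.95$,*
$$\mathcal N/2\le\mathcal N'\le2\mathcal N\quad\text{and}\quad|V_\xi(P',b)-V_\xi(P,b)|\le29\mathcal N/\sqrt q.$$

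*Proof.* For fixed $\tau$, let $Q_\tau=\{i:\nu_i\ge\tau h_i\}$ and $p_i=\min(1,\nu_i/\tau)$. For any vectors $a_i$ with $|a_i|\le\nu_i$, pairwise independence gives
$$\mathbf E\Big|\sum_{i\in Q_\tau}\frac{a_i}{p_i}-\sum_ia_i\Big|^2=\sum_i|a_i|^2\Big(\frac1{p_i}-1\Big)\le\tau\mathcal N.\tag{7}$$

Put $\tau_0=\mathcal N/(4q)$. Integration gives $\mathbf E\min(\nu_i^2/h_i^2,\tau_0^2)\le2\tau_0\nu_i$, and these bounds sum to $8q\tau_0^2$. By Markov's inequality and Lemma 1, all of $Q_{\tau_0}$ is retained with probability at least $0.99$. In that case the algorithm knows $Q_\tau$ for every $\tau\ge\tau_0$.

Let $\mathcal N_\tau=\sum_{i\in Q_\tau}\nu_i/p_i$. For $\tau>2\mathcal N/q$, (7) gives $\Pr[\mathcal N_\tau\ge q\tau]\le4\mathcal N/(q^2\tau)$. These probabilities sum to at most $4/q$ over powers of two. For the power of two in $[\tau_0,2\tau_0)$, it gives $\Pr[\mathcal N_\tau<q\tau]\le2/q$. Outside these events, the chosen threshold is one of at most four fixed values in $[\tau_0,8\tau_0]$.

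Let $x^*$ attain $V_\xi(P,b)$, and let $u^*$ attain the maximum in (2). For each of the four thresholds, apply (7) to
$$a_i=\nu_i,\qquad a_i=P^{(i)}x_i^*,\qquad a_i=\psi(u^*\cdot P^{(i)}).$$
With probability at least $1-12/400$, all twelve deviations are at most $20\sqrt{\tau\mathcal N}\le29\mathcal N/\sqrt q$. The first choice controls $\mathcal N'$. The second bounds $V_\xi(P',b)$ from above, and the third bounds it from below by (2). The failure probabilities total less than $0.05$. ∎

**Lemma 6.** *Let $v\in\mathbb R^{4^H}$ be random, with $\mathbf Ev_j^2\le2/j$ and $|v_j|\le\min(1,1/(\epsilon j))$ for all $j$. For $m=m_\ell$ independent copies $v^1,\ldots,v^m$,*
$$\mathbf E\sup_{\|u\|_1\le1}\Big|\frac1m\sum_aD_\ell(u,v^a)-\mathbf ED_\ell(u,v)\Big|=O\Big(\frac\epsilon{(H-\ell+1)^2}\Big).$$

*Proof.* Put $k=2^\ell$ and $X_j=\sum_a(v_j^a)^2$, and let
$$A_1^2=\max_{j>k/2}X_j,\qquad A_2^2=\max_{j>k^2/4}X_j.$$
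We have $m\ge H/(k\epsilon^2)$ and $k\le1/\epsilon$. The bound on maxima of sums therefore gives
$$\mathbf EA_1^2=O\Big(\frac mk+H\Big)=O\Big(\frac mk\Big),\qquad\mathbf EA_2^2=O\Big(\frac m{k^2}+\frac H{\epsilon^2k^4}\Big)=O\Big(\frac m{k^2}\Big).\tag{8}$$

By symmetrization, it suffices to bound $\frac2m\mathbf E\sup_u|\sum_a\sigma_aD_\ell(u,v^a)|$. Condition on the sample. Write $u=u'+u''$, where $u'$ is supported on $j\le k/2$ and $u''$ on $j>k/2$. Allow each part to range over its own $\ell_1$ unit ball, and set
$$F(u')=\sup_{u''}\Big|\sum_a\sigma_aD_\ell(u'+u'',v^a)\Big|.$$

For fixed $u'$, let $\phi_a(t)=\psi(u'\cdot v^a+t)-\psi(u'\cdot v^a)$. Every coordinate of $u'$ occurs in both sums defining $D_\ell$. Thus $D_\ell$ is the difference of two values of $\phi_a$, at arguments linear in $u''$. Contraction gives
$$\mathbf E_\sigma F(u')\le4\mathbf E_\sigma\max_{j>k/2}\Big|\sum_a\sigma_av_j^a\Big|=O(\sqrt H\,A_1).$$

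The fluctuations of $F(u')$ are smaller. The two sums defining $D_\ell$ differ only in coordinates $j>k^2/4$, so
$$\Big(\sum_aD_\ell(u'+u'',v^a)^2\Big)^{1/2}\le\sum_{j>k^2/4}|u''_j|\sqrt{X_j}\le A_2.$$
Hence $F(u')$ is a convex $A_2$-Lipschitz function of the signs.

Let $\delta=\epsilon/(H+1)^2$. The ball of vectors $u'$ has an $\ell_1$ net of radius $\delta$ and size at most $(3/\delta)^k=2^{O(kH)}$. Moving $u'$ to the net changes $F$ by at most $2m\delta$. Concentration and a union bound give
$$\mathbf E_\sigma\sup_{u'}F(u')=O\big(\sqrt H\,A_1+\sqrt{kH}\,A_2+m\delta\big).$$
Average over the sample, use (8), and divide by $m$. The result is $O(\sqrt{H/(km)}+\delta)$, which is the stated bound. ∎

Condition on the event of Lemma 5. Let $w$ equal $P^{(i)}/\nu_i$ with probability $\omega_i$. The row weights in Pass 3 are $\mathbf Ew_j^2$, and they sum to 1. By Lemma 1, rows outside $J$ have $\mathbf Ew_j^2<\epsilon^2$, while row $j\in J$ has $\mathbf Ew_j^2\le1/j+\epsilon^2\le2/j$.

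Obtain $v$ from $w$ by zeroing the rows outside $J$ and truncating as in Pass 4. Outside $J$, we have $\mathbf E|w_j-v_j|\le\epsilon$. Inside $J$, we have $\mathbf E|w_j-v_j|\le\epsilon j\,\mathbf Ew_j^2\le2\epsilon$. The corresponding change to each row of $P'$ has $\ell_1$ norm at most $2\epsilon\mathcal N'$, so $V_\infty$ changes by at most that amount. By (2), its new value is
$$\max\Big\{\max_{j\notin J}b_j^-,\ \max_{u\ge0,\ \|u\|_1\le1}\big(\mathcal N'\,\mathbf E\psi(u\cdot v_J)-u\cdot b_J\big)\Big\}.$$

The functions $D_\ell$ telescope, and the bounds of Lemma 6 sum to $O(\epsilon)$. With probability at least $0.9$, the output $Z$ is therefore within $O(\epsilon)\mathcal N'$ of this value. Decreasing $\epsilon$ by a constant factor proves the estimation claim.

To obtain a tester, estimate with error $\epsilon\mathcal N/10$ and accept exactly when $Z\le\epsilon\mathcal N'/4$. ∎

### 5.6. Proof of Theorem 4

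Here we sample rows as well as columns. The test is a randomized projection method for inequalities, in the manner of Leventhal and Lewis [18], with the standard analysis for smooth nonnegative losses [23].

Apply Lemma 5 with $q=O(\epsilon^{-2})$ large enough that its error is at most $\epsilon\mathcal N/1000$. Rescale so that $\mathcal N'=1$. It remains to distinguish $V_2(P',b)\le\epsilon/500$ from $V_2(P',b)\ge\epsilon/3$.

Let $B$ have columns $P'^{(i)}/\sqrt{\omega_i}$, and let $\mathcal Y=\prod_{i\in Q}[0,\sqrt{\omega_i}]$. Then $\|B\|_F=1$, the box $\mathcal Y$ lies in the unit ball, and $V_2(P',b)=\min_{y\in\mathcal Y}|(By-b)^+|$.

In the third pass, compute $|b^-|$, and use reservoir sampling of entries to draw $m=\lceil10^5/\epsilon^2\rceil$ independent rows $j_1,\ldots,j_m$ with probabilities
$$\rho_j=\frac{|B_{(j)}|^2+(b_j^-)^2}{1+|b^-|^2},$$
where $B_{(j)}$ is row $j$ of $B$. If $|b^-|>2$, reject, since then $V_2(P',b)>1$. Otherwise, store the sampled constraints in the fourth pass. This takes $O(mq)=O(\epsilon^{-4})$ words.

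For $\rho_j>0$, put $f_j(y)=((B_{(j)}y-b_j)^+)^2/\rho_j$. These functions are convex, and on $\mathcal Y$ they satisfy
$$0\le f_j\le10,\qquad|\nabla f_j|^2\le20f_j,\qquad\mathbf E_jf_j(y)=|(By-b)^+|^2.$$
Start from $y_1=0$, and let $y_{t+1}$ be the projection of $y_t-\nabla f_{j_t}(y_t)/20$ onto $\mathcal Y$. Accept if $F=\sum_tf_{j_t}(y_t)$ is at most 500.

For an optimal $y^*$, convexity gives
$$|y_{t+1}-y^*|^2\le|y_t-y^*|^2-f_{j_t}(y_t)/20+f_{j_t}(y^*)/10.$$
Summing yields $F\le20+2\sum_tf_{j_t}(y^*)$. If $V_2(P',b)\le\epsilon/500$, then $\mathbf EF\le21$, and we reject with probability below $0.05$.

If $V_2(P',b)\ge\epsilon/3$, each term of $F$ has conditional mean at least $\epsilon^2/9$. Since $e^{-z}\le1-z/2$ on $[0,1]$, we obtain $\mathbf Ee^{-F/10}\le e^{-m\epsilon^2/180}\le e^{-555}$. We then accept with probability at most $e^{-505}$. ∎

## 6. CONCLUSION

With a fixed number of passes, at least four, the feasibility test of [11] has space exponent 3 for coordinatewise slack and 4 for Euclidean slack. In the first case, multilevel sampling saves nearly a factor $1/\epsilon$ over storing the sampled subprogram, and no method can save a further power of $\epsilon$.

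Three questions remain. We do not know whether exponent 3 can be attained in one pass over arbitrarily ordered entries. We also do not know whether it can be attained in polynomial time, since the multilevel estimate of the dual objective need not be concave. Finally, each layer of our construction shortens the keys and amplifies the errors by a power of $\log(1/\epsilon)$. Theorem 2 therefore gives no information once $p$ is a large multiple of $\log(1/\epsilon)/\log\log(1/\epsilon)$, and we leave the space needed in that range undetermined.
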